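# Effective Sample Size for Associated Sequences with a Smooth Positive Density

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study how many independent observations can be produced, with vanishing total variation error, from $N$ associated random variables. Their common density is unknown, is bounded away from zero and infinity, and lies in a ball of the Besov space $B^s_{p,q}[0,1]$ with $p\ge2$. If the tail sums of the covariances are only known to be $O(n^{-\alpha})$ with $\alpha>1$, the threshold has order $N^{s(1+\alpha)/(1+s(1+\alpha))}$. If they are $O(e^{-bn})$, it is asymptotic to $sbN/\log N$. For $0<\alpha<1$ and $s\le1/4$ its order is $N^{s(1+\alpha)/(1+2s)}$. Stationarity, mixing and the existence of joint densities are not assumed.

## 1 Introduction

Random variables $X_1,X_2,\ldots$ are called *associated* when, for every $N$, any two bounded coordinatewise nondecreasing functions of $(X_1,\ldots,X_N)$ have nonnegative covariance. The notion is due to Esary, Proschan and Walkup (1967), who showed that nondecreasing functions of independent variables are associated. It arises in reliability and in ferromagnetic and percolation models; see Bulinski and Shashkin (2007).

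Let the $X_i$ share an unknown density $f$. Kernel estimators of $f$ were studied by Roussas (1991), Bagai and Prakasa Rao (1995) and Masry (2002). Prakasa Rao (2003) bounded the $L_p$-loss of a linear wavelet estimator when $f$ lies in a Besov ball and

$$u(n)=\sup_{i\ge1}\sum_{j:|j-i|\ge n}Cov(X_i,X_j)$$

is $O(n^{-\alpha})$. Later work on weak dependence recovers the rates for independent data, exactly or up to logarithms, usually with conditions on joint densities; see Ragache and Wintenberger (2006), Gannaz and Wintenberger (2010) and Bertin and Klutchnikoff (2017). Each of these results concerns a particular estimator and loss. Behind them is a question that involves neither: *how many independent observations are $N$ associated observations worth?*

We take the question in the sense of Le Cam. We seek the largest $m$ for which one randomized procedure, knowing neither $f$ nor the joint law, turns $X_1,\ldots,X_N$ into a vector close in total variation to $m$ independent observations from $f$. Every estimator, test and confidence set for independent data can then be used with sample size $m$. For densities in a ball of $B^s_{p,q}[0,1]$, $p\ge 2$, bounded away from zero and infinity, we obtain the following thresholds.

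| Bound on $u(n)$ | Smoothness | Threshold for $m$ |
|---|---|---|
| $Be^{-bn}$ | $s>0$ | $(1+o(1))\,sbN/\log N$ |
| $Bn^{-\alpha}$, $\alpha>1$ | $s>0$ | order $N^{s(1+\alpha)/(1+s(1+\alpha))}$ |
| $Bn^{-\alpha}$, $0<\alpha<1$ | $0<s\le1/4$ | order $N^{s(1+\alpha)/(1+2s)}$ |

We know of no earlier result of this kind for associated sequences. The couplings with independent data of Berbee (1979) and Neumann (1998) require absolute regularity, which can fail here. For example, let $X_i=(X_{i-1}+\epsilon_i)/2$ be stationary, with independent fair bits $\epsilon_i$. This sequence is associated, uniformly distributed and has geometrically decaying covariances, yet each term determines all earlier ones.

Our procedure thins the sequence, rounds the selected observations at random, shuffles them, and then removes the rounding bias. The closest precedent for the shuffling step is de Bernardini, Gallesco and Popov (2018). They compare the occupation measure of a Markov chain with that of an independent sample, assuming that the transition density is Hölder continuous and uniformly close to one. We borrow their idea of letting independent observations absorb the accumulated error in the conditional densities. We need a bound that is free of the Markov property and of the size of the state space. Han and Niles-Weed (2024) give dimension-free bounds for shuffled independent variables with different laws.

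## 2 Preliminaries

Fix $s>0$, $2\le p\le\infty$, $1\le q\le\infty$, $M>1$ and a nonincreasing function $U:[1,\infty)\to(0,\infty)$. Put $d=\lfloor s\rfloor$. With $\omega_{d+1}$ the modulus of smoothness of order $d+1$ on $[0,1]$, let

$$\|f\|_{B^s_{p,q}}=\|f\|_p+\Big(\int_0^1[x^{-s}\omega_{d+1}(f,x)_p]^q\,\frac{dx}x\Big)^{1/q},$$

with a supremum if $q=\infty$. Our model consists of all sequences satisfying the next two conditions.

**(A1)** The sequence $\{X_i\}$ is associated, and $u(n)\le U(n)$ for $n\ge1$.

**(A2)** Each $X_i$ has the same density $f$ on $[0,1]$, with $1/M\le f\le M$ and $\|f\|_{B^s_{p,q}}\le M$.

Where stated, we also impose a condition on $U$.

**(A3)** There are $A>0$ and $\alpha>1$ such that $U(\lambda x)\le A\lambda^{-\alpha}U(x)$ for all $\lambda,x\ge1$.

It holds for $U(x)=Bx^{-\alpha}$ with $\alpha>1$ and for $U(x)=Be^{-bx}$, where $B,b>0$.

Let $P_N$ be the law of $(X_1,\ldots,X_N)$. Define the deficiency

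$$\delta(N,m)=\inf_{\mathcal K}\ \sup\ \|\mathcal KP_N-f^{\otimes m}\|_{TV}.\tag{2.1}$$

The infimum is over Markov kernels from $[0,1]^N$ to $[0,1]^m$, and the supremum is over the model. Total variation is normalized to lie in $[0,1]$, and a noninteger $m$ is rounded down. Clearly $\delta(N,m)$ is nondecreasing in $m$. Constants $C,c>0$ depend only on the parameters of the model, and $C_\varepsilon,c_\varepsilon$ may also depend on $\varepsilon$.

We use three known results.

**(F1)** (DeVore and Lorentz (1993), Chapters 2, 6 and 12.) Let $\mathcal I$ be a family of subintervals of $[0,1]$ with lengths in $[H/3,H]$, no point being interior to more than two of them. Under (A2),

$$\sum_{I\in\mathcal I}\ \inf_{\deg R\le d}\int_I(f-R)^2\le CH^{2s},$$

where $R$ ranges over polynomials. If $s\ge1$, then also $|f(x)-f(y)|\le C|x-y|^{1/2}$. Finally, if $h\le1$, $\|g\|_\infty\le1$ and $\|g^{(d+1)}\|_\infty\le h^{-d-1}$, then $\|g\|_{B^s_{p,q}}\le Ch^{-s}$.

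**(F2)** (Nacu and Peres (2005), Theorem 2 and Proposition 21.) Let $a$ be a real analytic function from a closed interval $I\subset(0,1)$ into $(0,1)$. There is an algorithm that uses independent tosses of a coin with unknown success probability $\rho\in I$ to produce one toss with success probability $a(\rho)$. The number of tosses used has exponential tails, uniformly in $\rho\in I$.

**(F3)** (Local asymptotic minimax theorem; van der Vaart (1998), Theorem 8.11.) Let a family $P_\vartheta$, $\vartheta\in R^r$ near $0$, be differentiable in quadratic mean at $0$ with identity information matrix. For any possibly randomized estimators $\hat\vartheta_n$ based on $n$ independent observations, and any $x>0$,

$$\sup_{F}\liminf_n\max_{z\in F}P_{z/\sqrt n}(|\sqrt n\hat\vartheta_n-z|^2>x)\ge P(|\mathcal N_r|^2>x).$$

Here $F$ ranges over finite subsets of $R^r$, and $\mathcal N_r$ is standard normal in $R^r$.

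We now describe the first three steps of the procedure. Its parameters are positive integers $n$ and $1/h$, and real numbers $t\ge1$ and $0<\varepsilon\le1$.

*Thinning.* Lay out successive blocks $B_1,\ldots,B_n$, each consisting of $L=\lceil\varepsilon t\rceil$ consecutive indices. Just before $B_j$, leave

$$\Big\lceil t+\varepsilon t\sqrt{n/(n-j+1)}\,\Big\rceil$$

indices unused. The blocks fit into $\{1,\ldots,N\}$ if

$$n\{(1+3\varepsilon)t+2\}\le N.\tag{2.2}$$

Let $\xi_j$ be an observation chosen uniformly from block $B_j$.

*Rounding.* The linear spline scaling functions $\phi_\ell(x)=(1-|x/h-\ell|)_+$, $0\le\ell\le1/h$, sum to one on $[0,1]$. Let the label $Y_j$ equal $\ell$ with probability $\phi_\ell(\xi_j)$. Write $I_\ell$ for the support of $\phi_\ell$ in $[0,1]$, and put

$$\mu_\ell=\int_0^1\phi_\ell,\qquad \pi_\ell=\int_0^1\phi_\ell f\ \ge\ \frac h{2M}.$$

Each $Y_j$ has law $\pi$.

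*Shuffling.* Apply a uniform random permutation to $Y_1,\ldots,Y_n$. Denote the law of the result by $Q_n$.

All these steps use independent randomizations. The fourth step, which returns from labels to points of $[0,1]$, is given in Lemma 3.4.

## 3 Main Result

We first compare $Q_n$ with $\pi^{\otimes n}$. Write $\|\cdot\|$ for the norm of $L_2(\pi^{\otimes k})$, for any $k$. Let $\mathcal F_j=\sigma(Y_1,\ldots,Y_j)$, which is trivial for $j\le0$, and put

$$\eta_{j,k}(\ell)=\frac{P(Y_j=\ell\mid\mathcal F_{j-k})}{\pi_\ell}-1.$$

For integers $r\ge0$ with $2^r\le n$, let *stage $r$* consist of the indices $j\ge1$ with $2^r\le n-j+1<2^{r+1}$. Define

$$\chi_r(k)=\max_{j\text{ in stage }r}(E\|\eta_{j,k}\|^2)^{1/2},\qquad \Xi_r=\sum_{l=0}^r2^{l/2}\chi_r(2^l).$$

**Lemma 3.1** Let $\lambda_r=1+\varepsilon(n2^{-r-2})^{1/2}$. Under (A1) and (A2), for $1\le k\le2^r$,

$$\chi_r(k)^2\le\frac{64M^2}{\varepsilon h^2t}\,U(k\lambda_rt).\tag{3.1}$$

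**Proof:** Fix $j$ in stage $r$. We may assume $j>k$, since otherwise $\eta_{j,k}=0$. Let $g$ be the conditional density of $\xi_j$ given the finite $\sigma$-field $\mathcal F_{j-k}$, and let $G(x)=\int_x^1(g-f)$. Then $G(0)=G(1)=0$ and $G'=f-g\le M$.

The function $\Psi=G|G|$ vanishes at both endpoints and satisfies $\Psi'\le2M|G|$. Therefore

$$\int|\Psi'|=2\int(\Psi')_+\le4M\int|G|.$$

Integration by parts shows that $|\int\phi_\ell(g-f)|$ is at most the oscillation of $G$ on $I_\ell$. Since $(x-y)^2\le2\big|x|x|-y|y|\big|$, the square of this oscillation is at most $2\int_{I_\ell}|\Psi'|$. Almost every point lies in two of the intervals $I_\ell$, so

$$\|\eta_{j,k}\|^2=\sum_\ell\frac1{\pi_\ell}\Big(\int\phi_\ell(g-f)\Big)^2\le\frac{32M^2}h\int|G|.\tag{3.2}$$

The quantity $E\int|G|$ is a $\tau$-coefficient in the sense of Dedecker and Prieur (2005). We bound it by the domination argument of Newman (1984). Fix $x$ and put $F_x(X)=E(\operatorname{sign}G(x)\mid X)$, where $X$ is the whole sequence. Given $X$, the variable $\xi_j$ is independent of $\mathcal F_{j-k}$. Hence

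$$E|G(x)|=Cov(\operatorname{sign}G(x),1\{\xi_j>x\})=\frac1L\sum_{i\in B_j}Cov(F_x(X),1\{X_i>x\}).$$

Given $X$, the labels are independent, and $Y_{j'}$ has probabilities $L^{-1}\sum_{i'\in B_{j'}}\phi_\ell(X_{i'})$. Also $\sum_\ell|\phi_\ell(y)-\phi_\ell(y')|\le2|y-y'|/h$. Thus $F_x$ depends only on the coordinates in $B^-=B_1\cup\cdots\cup B_{j-k}$, and is Lipschitz in each with constant $2/(hL)$. The function $\frac2{hL}\sum_{i'\in B^-}X_{i'}-F_x(X)$ is therefore nondecreasing, and association gives

$$Cov(F_x(X),1\{X_i>x\})\le\frac2{hL}\sum_{i'\in B^-}Cov(X_{i'},1\{X_i>x\}).$$

There are $k$ gaps between $B^-$ and $B_j$. Each has length at least $\lambda_rt$, because $n-j+k\le2^{r+2}$. Integrating over $x$ and using (A1), we get

$$E\int|G|\le\frac2{hL}\,U(k\lambda_rt).$$

Together with (3.2), this proves (3.1). ∎

Call a function $\psi$ of the label a *signed density* if $\sum_\ell\psi(\ell)\pi_\ell=1$. Let $\mathrm{Sym}$ denote averaging over permutations of the coordinates. The next estimate is of the kind used in multinomial approximation (cf. Roos (2010)).

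**Lemma 3.2** Let $k\ge2$, let $g,\psi$ be signed densities, and put $\bar\psi=(g+(k-1)\psi)/k$. If $k\|\psi-1\|^2\le1$ and $k\|\bar\psi-1\|^2\le1$, then

$$\|\mathrm{Sym}(g\otimes\psi^{\otimes(k-1)})-\bar\psi^{\otimes k}\|\le\frac3k\|g-\psi\|^2.$$

**Proof:** Put $z=g-\psi$ and $F(x)=(\psi+xz/k)^{\otimes k}$ for $0\le x\le1$. The difference to be bounded is $F(0)+F'(0)-F(1)$. Let $v=\psi+xz/k-1$, so that $k\|v\|^2\le1$ by convexity. Then

$$F''(x)=\frac{k-1}k\sum_{i=0}^{k-2}\binom{k-2}i\mathrm{Sym}\big(z^{\otimes2}\otimes v^{\otimes i}\otimes1^{\otimes(k-2-i)}\big).$$

The $i$th symmetrization is an average of $\binom k{i+2}$ functions, one for each set of $i+2$ coordinates. Each function depends only on its set, has mean zero in each coordinate of that set, and has norm at most $\|z\|^2\|v\|^i$. Functions belonging to different sets are orthogonal. Hence

$$\|F''(x)\|^2\le\Big(\frac{k-1}k\Big)^2\|z\|^4\sum_i\frac{\binom{k-2}i^2}{\binom k{i+2}}\|v\|^{2i}\le\frac{\|z\|^4}{k^2}\sum_{i\ge0}\frac{(i+1)(i+2)}{i!}=\frac{7e\|z\|^4}{k^2}.$$

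Taylor's formula completes the proof. ∎

**Lemma 3.3** There is an absolute constant $C$ such that $\|Q_n-\pi^{\otimes n}\|_{TV}\le C\sum_r\Xi_r$.

**Proof:** Let $\Phi$ be a symmetric function of $n$ labels with values in $[0,1]$. For a signed density $\psi$, put

$$V_j(\psi)=\int\Phi(Y_1,\ldots,Y_j,y)\,\psi^{\otimes(n-j)}(y)\,\pi^{\otimes(n-j)}(dy).$$

The total variation distance is the supremum over $\Phi$ of $|EV_n(1)-V_0(1)|$. So it suffices to prove, when stage $r$ is $\{j_0+1,\ldots,j_1\}$, that

$$|EV_{j_1}(1)-EV_{j_0}(1)|\le C\,\Xi_r.\tag{3.3}$$

For $r=0$ the left side is at most $E\|\eta_{n,1}\|\le\Xi_0$. Let $r\ge1$ and $w=2^r$. Then $j_1-j_0\le w$, and $w/2\le n-j<2w$ for $j_0\le j\le j_1$. Define

$$H_j=\sum_{j_0<i\le j}\eta_{i,1},\qquad H^*=\max_{j_0\le j\le j_1}\|H_j\|.$$

We bound $H^*$ by a dyadic martingale decomposition (cf. Peligrad and Utev (2005)). Write

$$\eta_{i,1}=\eta_{i,w}+\sum_{l<r}(\eta_{i,2^l}-\eta_{i,2^{l+1}}).$$

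For $k=2^l$, the terms $\eta_{i,k}-\eta_{i,2k}$ are martingale differences along each residue class of $i$ modulo $k$. Their mean squared norms are at most $\chi_r(k)^2$. There are $k$ classes, each with at most $w/k$ terms. Doob's inequality and the triangle inequality give

$$(EH^{*2})^{1/2}\le w\chi_r(w)+2\sum_{l<r}(w2^l)^{1/2}\chi_r(2^l)\le2\sqrt w\,\Xi_r.\tag{3.4}$$

We now tilt the law of the coordinates not yet revealed so as to cancel $H_j$. Put

$$\psi_j=1-\frac{H_j}{n-j}.$$

For $j>j_0$ this signed density is $\mathcal F_{j-1}$-measurable, and

$$(1+\eta_{j,1})+(n-j)\psi_j=(n-j+1)\psi_{j-1}.$$

Let $\tau$ be the largest $j\in[j_0,j_1]$ such that $\|H_i\|^2\le w/8$ for all $j_0\le i\le j$. The event $\{\tau\ge j\}$ belongs to $\mathcal F_{j-1}$. On this event Lemma 3.2 applies with $k=n-j+1$, $g=1+\eta_{j,1}$, $\psi=\psi_j$ and $\bar\psi=\psi_{j-1}$.

The conditional expectation $E(V_j(\psi_j)\mid\mathcal F_{j-1})$ is the integral of the symmetric function $\Phi(Y_1,\ldots,Y_{j-1},\cdot)$ against $g\otimes\psi_j^{\otimes(n-j)}$. Hence, on $\{\tau\ge j\}$,

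$$|E(V_j(\psi_j)\mid\mathcal F_{j-1})-V_{j-1}(\psi_{j-1})|\le\frac3w\Big\|\eta_{j,1}+\frac{H_j}{n-j}\Big\|^2.$$

Multiply by $1\{\tau\ge j\}$, take expectations and sum over $j$. By (3.4),

$$|EV_\tau(\psi_\tau)-EV_{j_0}(1)|\le C\,\Xi_r^2.$$

It remains to remove the tilt and the stopping. Since $(n-\tau)\|\psi_\tau-1\|^2\le1$,

$$|V_\tau(\psi_\tau)-V_\tau(1)|^2\le(1+\|\psi_\tau-1\|^2)^{n-\tau}-1\le4H^{*2}/w.$$

Moreover,

$$|V_\tau(1)-V_{j_1}(1)|\le1\{\tau<j_1\}\le H^*\sqrt{8/w}.$$

By (3.4), the left side of (3.3) is at most $C(\Xi_r+\Xi_r^2)$. It is also at most one, and (3.3) follows. ∎

Under (A3), Lemma 3.1 gives

$$\Xi_r\le C_\varepsilon h^{-1}(U(t)/t)^{1/2}\,\lambda_r^{-\alpha/2}\sum_{l\le r}2^{l(1-\alpha)/2}.$$

The last sum is bounded because $\alpha>1$. The sum of $\lambda_r^{-\alpha/2}$ over $2^r\le n$ is bounded by a geometric series. Thus Lemma 3.3 yields

$$\|Q_n-\pi^{\otimes n}\|_{TV}\le C_\varepsilon h^{-1}(U(t)/t)^{1/2}.\tag{3.5}$$

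This bound does not depend on $n$. If $U(x)=Bx^{-\alpha}$ with $0<\alpha<1$, the same computation gives

$$\|Q_n-\pi^{\otimes n}\|_{TV}\le C_\varepsilon h^{-1}n^{(1-\alpha)/2}t^{-(1+\alpha)/2}.\tag{3.6}$$

We next turn independent labels into observations from $f$, losing only a small fraction of them.

**Lemma 3.4** For each $0<\varepsilon\le1$ there is $h_\varepsilon>0$ with the following property. If $h\le h_\varepsilon$ and $n\ge(1+\varepsilon)m$, there is a Markov kernel $\mathcal K$ such that, for all $f$ satisfying (A2),

$$\|\mathcal K\pi^{\otimes n}-f^{\otimes m}\|_{TV}\le C_\varepsilon\sqrt m\,h^s+1\{s\ge1\}\,2h^{-1}e^{-c_\varepsilon mh}.\tag{3.7}$$

**Proof:** For a function $g$, write $\bar g_\ell=\mu_\ell^{-1}\int\phi_\ell g$. For any density $\tilde f$, the Hellinger bound and $f\ge1/M$ give

$$\|\tilde f^{\otimes m}-f^{\otimes m}\|_{TV}\le\sqrt{mM}\,\|\tilde f-f\|_2.\tag{3.8}$$

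Suppose first that $s<1$. Replace each of the first $m$ labels $\ell$ by a draw from $\phi_\ell/\mu_\ell$. The output has density $\tilde f=\sum_\ell\phi_\ell\bar f_\ell$. By convexity and (F1),

$$\|\tilde f-f\|_2^2\le\sum_\ell\int\phi_\ell(f-\bar f_\ell)^2\le Ch^{2s},$$

and (3.7) follows. From now on let $s\ge1$.

*Local polynomials.* Let $K$ be a large integer, to be chosen in terms of $\varepsilon$ and $d$. Divide the labels into groups $\Lambda$ of between $K$ and $2K$ consecutive labels. Let $I_\Lambda$ be the union of the $I_\ell$, and let $\mu_\Lambda,\pi_\Lambda$ be the sums of $\mu_\ell,\pi_\ell$, over $\ell\in\Lambda$. Fix a group and put

$$\langle g,g'\rangle=\mu_\Lambda^{-1}\sum_{\ell\in\Lambda}\mu_\ell\,\bar g_\ell\,\bar g'_\ell.$$

By Markov's inequality for derivatives, a polynomial $R$ of degree at most $d$ oscillates by at most $CK^{-1}\sup_{I_\Lambda}|R|$ on each $I_\ell$. Also $\sum_{\ell\in\Lambda}\phi_\ell=1$ on an interval covering at least half of $I_\Lambda$. Equivalence of norms on polynomials now gives

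$$\sup_{I_\Lambda}|R|\le C\langle R,R\rangle^{1/2}$$

for $K\ge K_0(d)$, with $C$ depending only on $d$.

Let $R_0,\ldots,R_d$ be an orthonormal basis of these polynomials, and let $P=P_\Lambda=\sum_i\langle f,R_i\rangle R_i$. The map $f\mapsto P$ reproduces polynomials of degree at most $d$. Its norms on $L_2(I_\Lambda)$ and $L_\infty(I_\Lambda)$ are bounded in terms of $d$. Hence (F1) gives

$$\sum_\Lambda\int_{I_\Lambda}(f-P_\Lambda)^2\le C(Kh)^{2s},\tag{3.9}$$

and $1/(2M)\le P_\Lambda\le2M$ on $I_\Lambda$ when $Kh$ is small.

For $\ell\in\Lambda$ and $y\in I_\ell$, put

$$a_\ell(y)=\frac{\mu_\Lambda}{2\pi_\Lambda}\big\{\bar P_\ell+K(P(y)-\bar P_\ell)\big\}.$$

Substituting the expansion of $P$, we find

$$a_\ell(y)=\sum_{\ell'\in\Lambda}\frac{\pi_{\ell'}}{\pi_\Lambda}\,w(\ell,y,\ell'),\qquad w(\ell,y,\ell')=\frac12\sum_i\bar R_{i,\ell'}\big\{\bar R_{i,\ell}+K(R_i(y)-\bar R_{i,\ell})\big\}.\tag{3.10}$$

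The weights $w$ are known. By the oscillation bound, $|w|\le W$ for some $W\ge1$ depending on $d$ but not on $K$. If $f$ is constant on $I_\Lambda$, then $a_\ell(y)=1/2$. In general, therefore, $|a_\ell(y)-1/2|\le C(Kh)^{1/2}$ by (F1). We take $h_\varepsilon$ so small that $1/4\le a_\ell(y)\le3/4$.

*An ideal rule.* Treat each of the first $m$ labels $\ell$ as follows. With probability $1-1/K$, output a draw from $\phi_\ell/\mu_\ell$. Otherwise use rejection sampling, with proposal $\phi_\ell/\mu_\ell$ and acceptance probability $a_\ell(y)$. Given $\ell$, the output has density

$$\frac{\phi_\ell}{\mu_\ell\bar P_\ell}\Big\{\Big(1-\frac1K\Big)\bar P_\ell+\frac1K\big(\bar P_\ell+K(P-\bar P_\ell)\big)\Big\}=\frac{\phi_\ell P}{\mu_\ell\bar P_\ell}.$$

The outputs are thus independent with density $\tilde f=\sum_\ell\phi_\ell P\bar f_\ell/\bar P_\ell$, where $P$ is the polynomial of the group containing $\ell$. On $I_\ell$,

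$$|P\bar f_\ell/\bar P_\ell-f|\le|P-f|+4M^2|\bar f_\ell-\bar P_\ell|.$$

Convexity and (3.9) give $\|\tilde f-f\|_2\le C(Kh)^s$. By (3.8), this accounts for the first term in (3.7).

*Implementation.* The probabilities $a_\ell(y)$ are unknown, so we simulate the acceptance decisions from the $n-m$ spare labels. Given their groups, the spare labels in $\Lambda$ are independent with probabilities $\pi_{\ell'}/\pi_\Lambda$. For the analysis, extend each group's supply to an infinite sequence with this law.

Take a fresh spare label $\ell'$ and declare success with probability $1/2+w(\ell,y,\ell')/(4W)$. By (3.10), this is a coin with success probability $\rho=1/2+a_\ell(y)/(4W)$. Apply (F2) to the function $4W(\rho-1/2)$ on the interval where its values lie in $[1/4,3/4]$. This produces the acceptance decision exactly.

Each proposal is accepted with probability at least $1/4$. So the number $T$ of spare labels used in one complete rejection sampling has exponential tails, and $Ee^{\lambda T}\le2$ for some $\lambda>0$ depending only on $d$. The total demand on a group $\Lambda$ is a sum of $m$ independent terms, each with exponential moment at $\lambda$ at most $1+\pi_\Lambda/K$. Hence

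$$P\Big(\text{demand}>\frac{2m\pi_\Lambda}{\lambda K}\Big)\le e^{-m\pi_\Lambda/K}.$$

The actual supply is binomial with mean at least $\varepsilon m\pi_\Lambda$. It is below $\varepsilon m\pi_\Lambda/2$ with probability at most $e^{-\varepsilon m\pi_\Lambda/8}$.

Choose $K\ge\max\{K_0(d),4/(\lambda\varepsilon)\}$, and let the kernel return an arbitrary output if some supply runs out. There are at most $1/h$ groups, and $\pi_\Lambda\ge Kh/(2M)$. The probability of running out is therefore bounded by the second term in (3.7). ∎

Consider now a sequence $m=m(N)$ with $m\to\infty$ and $N/m\to\infty$. Put

$$\Delta_N=m\Big\{\frac mN\,U\Big(\frac Nm\Big)\Big\}^s.\tag{3.11}$$

The converse rests on the fact that the fine digits of an associated sequence can stay frozen for a long time at little cost in covariance.

**Lemma 3.5** If $\Delta_N\to\infty$, then $\delta(N,(1+\varepsilon)m)\to1$ for every $\varepsilon>0$.

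**Proof:** Put $t=\lfloor N/m\rfloor$, $n=\lceil N/t\rceil$ and $1/h=\lceil(t/U(t))^{1/2}\rceil$. Then $n\sim m$, $th^2\le U(t)$ and $nh^{2s}\to\infty$.

Fix $r$. Let $e_k(x)=\sqrt2\cos(2\pi kx)$ and $v_\vartheta=1+\sum_{k=1}^r\vartheta_ke_k$, where $\vartheta=z/\sqrt n$. Take $V_1,V_2,\ldots$ with density $v_\vartheta$ on $[0,1]$ and $J_1,J_2,\ldots$ uniform on $\{0,\ldots,1/h-1\}$, all independent. Define

$$X_i=h\,(J_i+V_{\lceil i/t\rceil}).$$

This sequence is associated. It has $u(k)\le th^2\le U(k)$ for $k\le t$, and $u(k)=0$ for $k>t$. Its marginal density is $f(x)=v_\vartheta(x/h)$. For fixed $z$, (F1) gives $\|f-1\|_{B^s_{p,q}}=O(n^{-1/2}h^{-s})\to0$, and $f\to1$ uniformly. So (A1) and (A2) hold for large $N$.

Let any kernels produce $Z_1,\ldots,Z_{m'}$ from $X_1,\ldots,X_N$, where $m'=\lfloor(1+\varepsilon)m\rfloor$. Put $\hat\vartheta_k=m'^{-1}\sum_je_k(Z_j/h)$. This is a randomized estimator based on $V_1,\ldots,V_n$, so (F3) applies to it along any subsequence on which $n$ increases strictly.

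If instead the $Z_j$ had law $f^{\otimes m'}$, the central limit theorem would give

$$|\sqrt n\hat\vartheta-z|^2\to|\mathcal N_r|^2/(1+\varepsilon)$$

in distribution for each $z$. Comparing the two probabilities of exceeding $x$, we obtain

$$\liminf_N\delta(N,m')\ge P\big(x<|\mathcal N_r|^2\le(1+\varepsilon)x\big).$$

Take $x=r/\sqrt{1+\varepsilon}$ and let $r\to\infty$. ∎

These lemmas combine to give the main result.

**Theorem 3.6:** Consider the model (A1)–(A2), with $U$ satisfying (A3). Let $m\to\infty$ and $N/m\to\infty$, and define $\Delta_N$ by (3.11). For every $0<\varepsilon_0<1$,

$$\Delta_N\to0\ \Longrightarrow\ \delta(N,(1-\varepsilon_0)m)\to0,$$

$$\Delta_N\to\infty\ \Longrightarrow\ \delta(N,(1+\varepsilon_0)m)\to1.$$

**Proof:** The second assertion is Lemma 3.5. For the first, choose $\varepsilon\in(0,1]$ with $(1+\varepsilon)(1+4\varepsilon)(1-\varepsilon_0)<1$. Put $t=N/m$ and $n=\lfloor m/(1+4\varepsilon)\rfloor$. For large $N$, (2.2) holds and $n\ge(1+\varepsilon)(1-\varepsilon_0)m$.

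Choose $\gamma\to\infty$ so slowly that $\gamma\le\sqrt m$ and $\gamma\Delta_N\to0$. Set

$$1/h=\lceil(\gamma m)^{1/(2s)}\rceil.\tag{3.12}$$

The right side of (3.5) is at most $C_\varepsilon(\gamma\Delta_N)^{1/(2s)}\to0$. The first term in (3.7) is at most $C_\varepsilon\gamma^{-1/2}\to0$. If $s\ge1$, then $1/h\le2m^{3/4}$, so the second term also tends to zero. Apply the kernel of Lemma 3.4 to the shuffled labels and use the triangle inequality. ∎

**Corollary 3.7:** Consider the model (A1)–(A2).

(a) Let $U(x)=Bx^{-\alpha}$ with $\alpha>1$, and put

$$\theta=\frac{s(1+\alpha)}{1+s(1+\alpha)}.$$

Then $\delta(N,m)\to0$ if $m/N^\theta\to0$, and $\delta(N,m)\to1$ if $m/N^\theta\to\infty$.

(b) Let $U(x)=Be^{-bx}$. Then $\delta(N,aN/\log N)$ tends to $0$ if $0<a<sb$, and to $1$ if $a>sb$.

**Proof:** In (a), $\Delta_N=B^s(m/N^\theta)^{1+s(1+\alpha)}$. In (b), $m=aN/\log N$ gives $\Delta_N=N^{1-sb/a+o(1)}$. Use Theorem 3.6 and the monotonicity of $\delta$ in $m$. ∎

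For $\alpha<1$ there is a second obstruction, and the exponent $\theta$ is no longer correct in general.

**Theorem 3.8:** Consider the model (A1)–(A2) with $U(x)=Bx^{-\alpha}$ and $0<\alpha<1$. Put $m_*=N^{s(1+\alpha)/(1+2s)}$.

(i) If $m/m_*\to0$, then $\delta(N,m)\to0$.

(ii) If $s\le1/4$ and $m/m_*\to\infty$, then $\liminf\delta(N,m)\ge1/2$.

**Proof:** (i) We may assume $m\to\infty$. Take $\varepsilon=1$, $n=2m$ and $t=N/(12m)$, so that (2.2) holds for large $N$. With $h$ as in (3.12), the right side of (3.6) is at most

$$C\gamma^{1/(2s)}(m/m_*)^{1+1/(2s)}.$$

Let $\gamma\to\infty$ slowly and conclude as in Theorem 3.6.

(ii) We construct two families that no procedure can tell apart. To succeed on the first, a procedure must copy fine details of its input. On the second, such copying makes the output dependent.

Put $\lambda=m/m_*$, $r=\lceil m_*^2\rceil$, $1/h=\lceil(\lambda^{1/2}m_*)^{1/(2s)}\rceil$ and $\rho=c_0h^s$, with $c_0$ a small constant. Since $s\le1/4$,

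$$h\le\frac1r,\quad m\rho^2\to\infty,\quad m\rho^2h\to0,\quad\frac{m^2}r\to\infty,\quad\frac{h^2}r\le\lambda^{-1/(2s)}N^{-1-\alpha}.\tag{3.13}$$

*The two families.* Let $G_0\ge0$ be a nonzero smooth function with compact support in $(0,1)$, such that $g=-G_0'$ satisfies $|g|\le1$. Put $v=\int g^2$ and $g_k(x)=g(x/h-k)$ for $0\le k<1/h$. Given random signs $\sigma=(\sigma_k)$, let $X_1,\ldots,X_N$ be independent with density $1+\sum_k\sigma_kg_k$. Continue the sequence with independent copies of this block.

The conditional survival function is $1-x+h\sum_k\sigma_kG_0(x/h-k)$, which is nondecreasing in $\sigma$. By the quantile transform, the sequence is associated whenever $\sigma$ is a nondecreasing function of independent variables. Write $\bar\sigma=h\sum_k\sigma_k$. Since $E(X_i\mid\sigma)=1/2+h\bar\sigma\int G_0$, distinct terms of a block have covariance at most $h^2Var(\bar\sigma)$. By (3.13), the covariance bound in (A1) holds if

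$$r\,Var(\bar\sigma)\le B\lambda^{1/(2s)}.\tag{3.14}$$

Let $\zeta_1,\ldots,\zeta_r$ be independent fair signs with average $\bar\zeta$. Given $\zeta$, take the $\sigma_k$ independent, with means

$$\text{(I)}\quad\bar\zeta/2+\rho\,\omega_k,\qquad\qquad\text{(II)}\quad\zeta_{\kappa(k)}/2.$$

Family I is indexed by a vector $\omega$ of signs, and family II by a map $\kappa$ into $\{1,\ldots,r\}$. In both, $\sigma_k$ can be realized as the sign of its conditional mean plus an independent uniform variable on $[-1,1]$. Hence both families are associated.

The marginal density is $f_\omega=1+\rho\sum_k\omega_kg_k$ in family I and is uniform in family II. By (F1), (A2) holds if $c_0$ is small. In family I, $Var(\bar\sigma)\le h+1/(4r)\le2/r$. In family II,

$$Var(\bar\sigma)\le h+\frac14\sum_{\nu=1}^r(h|\kappa^{-1}(\nu)|)^2,$$

and the average of the right side over all $\kappa$ is at most $2/r$. So for large $N$, (3.14) holds for every $\omega$ and for a proportion $1-o(1)$ of the maps $\kappa$.

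Take any kernel, with worst-case error $\delta'$ and output $Z=(Z_1,\ldots,Z_m)$. Choose $\omega$ and $\kappa$ uniformly at random. In both families the $\sigma_k$ are then, given $\zeta$, independent with mean $\bar\zeta/2$. Consequently $(\zeta,\sigma,Z)$ has the same law in both. Let $\mathcal G$ be the $\sigma$-field it generates, and put $\tau_k=\sigma_k/(1+\sigma_k\bar\zeta/2)$, so that $|\tau_k|\le2$.

By Bayes' formula, the $\omega_k$ in family I are independent given $\mathcal G$, as are the $\kappa(k)$ in family II. Moreover,

$$E(\omega_k\mid\mathcal G)=\rho\tau_k,\qquad P(\kappa(k)=\nu\mid\mathcal G)=\frac{1+\tau_k(\zeta_\nu-\bar\zeta)/2}r\le\frac3r.\tag{3.15}$$

Put $S_k=\sum_jg_k(Z_j)$, $S=\sum_kS_k^2$ and $\Gamma=\sum_k\tau_kS_k$. For a fixed $R>0$, consider the event

$$\mathcal E=\{\Gamma\ge mv/2,\ S\le Rm,\ |\bar\zeta|\le1/2\}\in\mathcal G.$$

*Family I.* Let $T=\sum_k\omega_kS_k$. If $Z$ had law $f_\omega^{\otimes m}$, we would have $ET=m\rho v$, $Var(T)\le m$ and $ES\le m+m^2\rho^2h\le2m$ for large $N$. Therefore the actual output satisfies

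$$P(T\ge3m\rho v/4,\ S\le Rm)\ge1-\delta'-2/R-o(1).$$

By (3.15), $E(T\mid\mathcal G)=\rho\Gamma$ and $Var(T\mid\mathcal G)\le S$. Chebyshev's inequality, $m\rho^2\to\infty$ and $r\to\infty$ now give

$$P(\mathcal E)\ge1-\delta'-2/R-o(1).\tag{3.16}$$

*Family II.* Let $T'=\sum_{k\ne k'}S_kS_{k'}1\{\kappa(k)=\kappa(k')\}$. By (3.15), for $k\ne k'$,

$$P(\kappa(k)=\kappa(k')\mid\mathcal G)=\frac{1+\tau_k\tau_{k'}(1-\bar\zeta^2)/4}r.$$

Hence, on $\mathcal E$,

$$rE(T'\mid\mathcal G)\ge\frac{1-\bar\zeta^2}4\,\Gamma^2-2S\ge\frac3{64}m^2v^2-2Rm.$$

Indicators belonging to disjoint pairs are conditionally independent. Their conditional covariance is at most $3/r$ for equal pairs, and at most $9/r^2$ in absolute value for pairs sharing one index. Since $\sum_k|S_k|\le m$, on $\mathcal E$ we have

$$Var(T'\mid\mathcal G)\le6S^2/r+36Sm^2/r^2=o(m^4/r^2).$$

It follows that $P(T'>m^2v^2/(32r))\ge P(\mathcal E)-o(1)$.

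If $Z$ were an independent uniform sample, independent of $\kappa$, then $T'$ would be a degenerate $U$-statistic given $\kappa$, with $ET'^2\le2m^2/r$. The same event would then have probability $o(1)$. Thus $P(\mathcal E)\le\delta'+o(1)$.

Together with (3.16), this gives $2\delta'\ge1-2/R-o(1)$. Let $R\to\infty$. ∎

## 4 Remarks

1. Below the thresholds, any procedure for independent observations may be applied to the output, and all its error probabilities change by $o(1)$ uniformly over the model. This covers rates in probability for linear and thresholded wavelet estimators in every norm, levels and powers of tests, and coverage of confidence bands. For Hölder balls with $s>1/2$, composition with the theorem of Nussbaum (1996) reduces the associated sample to Gaussian white noise. The thresholds concern all decision problems at once; for one specified loss, a direct estimator may do better.

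2. Under geometric decay, any $m=o(N/\log N)$ can be reached without knowing the parameters of the model. Take $\varepsilon=1$, $n=m$, $t=N/(6m)$ and $1/h=\lceil\exp\sqrt{t\log N}\rceil$. Replace each shuffled label $\ell$ by a draw from $\phi_\ell/\mu_\ell$. Then (3.5) tends to zero for every $b>0$, and the remaining error $C\sqrt m\,h^{\min(s,1/2)}$ tends to zero for every $s>0$.

3. The orders in Corollary 3.7 are unchanged if the model is restricted to strictly stationary sequences. In the proof of Lemma 3.5, use
$$X_i=h\{J_i+\max(W_i,\ldots,W_{i+t-1})\},$$
where the $W_i$ are independent with distribution function $(x-\vartheta G_0(x))^{1/t}$. This sequence is stationary, satisfies (A1), and has marginal density $1+\vartheta\sum_kg_k$. The density of $W_i$ depends on $\vartheta$ only on a set of probability $O(1/t)$, and there through a factor $1+O(\vartheta)$. So the squared Hellinger distance between the laws of the data at $\vartheta$ and at $0$ is $O(m\vartheta^2)$. If $m'/m\to\infty$, the values $\vartheta=k(mm')^{-1/4}$, $1\le k\le r$, satisfy (A2) for large $N$. They give asymptotically indistinguishable data but asymptotically singular independent samples of size $m'$. Hence $\liminf\delta(N,m')\ge1-1/r$ for every $r$.

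4. Lemma 3.5 does not use (A3). For $\alpha=1$, it combines with Theorem 3.8(i) to give the threshold $N^{2s/(1+2s)+o(1)}$ for every $s$. For $\alpha<1$ and $s>1/4$, we have only shown that the threshold lies between $N^{s(1+\alpha)/(1+2s)}$ and $N^\theta$. That case is left open, as are the cases of $p<2$ and of densities not bounded away from zero.
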